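# A Necessary and Sufficient Condition on the Sets for Strong Convergence in Generalized Multiple-Set Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized projection methods (CQ, cyclic, simultaneous and string-averaging) for consistent split feasibility problems $A_kx\in Q_k$ in real Hilbert spaces. Step sizes stay away from the ends of their usual range, and every constraint is used at bounded intervals with a weight bounded below. We characterize the closed convex sets $Q_1,\dots,Q_m$ for which such a method converges strongly for all operators compatible with its step sizes and all additional linear constraints (an operator equation and finitely many inequalities). This happens if and only if $Q_1\times\dots\times Q_m$ has no *ladder point*, a geometric condition that does not involve the method. The condition holds if each set has dimension at most two or is given by finitely many convex polynomial or $L^p$-norm inequalities, $1<p<\infty$. It fails for every infinite-dimensional pointed closed convex cone, and for a cone in $\mathbb R^3$.

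*2020 Mathematics Subject Classification.* Primary 47J25; Secondary 46C05, 52A07, 90C25.

*Keywords.* Multiple-set split feasibility problem, CQ algorithm, strong convergence, Hundal's example.

## 1. Introduction

Many reconstruction problems ask for a point that satisfies finitely many convex constraints, some of them imposed on linear images of the unknown. Let $\mathcal H$ and $\mathcal K$ be real Hilbert spaces. The split feasibility problem of Censor and Elfving [8] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed and convex and $A:\mathcal H\to\mathcal K$ is bounded and linear. Several sets on each side were allowed in [10]. Latif, Vahidi and Eslamian [16] allowed several operators as well. Their generalized multiple-set split feasibility problem (GMSSFP) is to find $x$ such that

$$x\in\bigcap_{i=1}^pC_i\quad\text{and}\quad A_kx\in\bigcap_{i=1}^rQ_i,\qquad k=1,\dots,m.\tag{1}$$

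The basic method is the CQ algorithm of Byrne [7],

$$x_{n+1}=P_C\big(I-\lambda A^*(I-P_Q)A\big)x_n,\qquad 0<\lambda<2/\|A\|^2.$$

For consistent problems it converges weakly, as does the cyclic version of Wang and Xu [20]. It need not converge strongly (see Xu [21]), because it includes alternating projections, for which Hundal [13] found a counterexample. The usual remedy is to modify the iteration. For $m=2$ and $p=r$, the algorithm of [16] forms a convex combination

$$y_n=\alpha_nx_n+\sum_{i,k}\beta_{n,i,k}P_{C_i}\big(I-\lambda_{n,i}A_k^*(I-P_{Q_i})A_k\big)x_n\tag{2}$$

and then applies a viscosity step. This leaves open for which sets such a remedy is needed.

The corresponding question for two sets is discussed by Borwein, Sims and Tam [6]. Strong convergence is known under regularity or compactness assumptions [3]. Without these, it is known for subspaces by the theorems of von Neumann, Halperin [12] and Sakai [19], for symmetric sets [2], and for quasi-symmetric sets by work of Borodin and Kopecká [5]. On the negative side, Hundal's example and its later versions [4, 18] use cones built for the purpose. To our knowledge, the literature contains no condition on arbitrary convex sets that is both necessary and sufficient. We give one in terms of the following notion.

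**Definition 1.1.** Let $Q$ be a closed convex subset of a Hilbert space and let $z\in Q$. Put $S=\{p\in Q:\|p-z\|\le1\}$, and let $\mathcal F$ be the set of continuous affine functions that are nonnegative on $S$. A *ladder of length $n$ at $z$* consists of $p_1,\dots,p_n\in S$ and $f_1,\dots,f_n\in\mathcal F$ such that

$$f_i(z)\le1\quad\text{and}\quad|f_i(p_j)-(j-i)|\le1\qquad(1\le i\le j\le n).$$

We call $z$ a *ladder point* of $Q$ if there are ladders of every length at $z$.

Nothing is prescribed for $j<i$. The triangular form recalls James's criterion for reflexivity [14].

We prove that, for consistent problems, any method in the class of Definition 2.1 converges strongly for all admissible operators and all additional linear constraints exactly when the product of the sets has no ladder point. In particular, all these methods succeed on the same families of sets. We then decide the condition for several classes of sets.

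The criterion concerns all operators at once, so an individual problem may still have strong convergence at a ladder point. Besides the given sets, our counterexamples use one operator equation and two scalar linear inequalities.

## 2. Preliminaries

Let $Q_k$ be a nonempty closed convex subset of a real Hilbert space $\mathcal K_k$, and let $A_k:\mathcal H\to\mathcal K_k$ be bounded and linear. We denote by $\Omega$ the solution set of

$$A_kx\in Q_k,\qquad k=0,1,\dots,m.\tag{3}$$

A set is *polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces. The set $Q_0$ will always be polyhedral. It carries the linear constraints, and it may be the whole space. Problem (1) takes the form (3) when the pairs $(I,C_i)$ and $(A_k,Q_i)$ are listed as constraints. We write

$$\mathbf A=(A_0,\dots,A_m),\qquad\mathbf Q=Q_0\times\dots\times Q_m,\qquad\rho(x)=\operatorname{dist}(\mathbf Ax,\mathbf Q)^2,$$

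and $U_{k,\lambda}=I-\lambda A_k^*(I-P_{Q_k})A_k$. Our methods are of the string-averaging type introduced in [9].

**Definition 2.1.** Fix $\varepsilon\in(0,1]$ and an integer $L\ge1$. A *string* is a product, possibly empty, of at most $L$ factors $U_{k,\lambda}$ with $\varepsilon\le\lambda\le1/\varepsilon$. A *scheme* specifies the indices, steps and weights of an iteration $x_{n+1}=T_nx_n$ such that:

(i) each $T_n$ is a finite convex combination of strings;

(ii) for all $k$ and $n$, the index $k$ occurs in a string of weight at least $\varepsilon$ in one of $T_n,\dots,T_{n+L-1}$.

The operators are *admissible* if $\lambda\|A_k\|^2\le2-\varepsilon$ for every factor $U_{k,\lambda}$ that occurs.

Schemes include the CQ algorithm, its cyclic version and quasi-periodic projections. They also include, from some $n$ on, the iteration $x_{n+1}=y_n$ of (2) under conditions (i) and (iii) of [16, Theorem 3.1]. If the constraint $k=0$ is void, its factors are identities and can be inserted freely. Some restriction such as (ii) is needed even for three subspaces [15].

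**Lemma 2.2.** *There is $C=C(\varepsilon,L,m)$ with the following property. Let $\{x_n\}$ be generated by a scheme with admissible operators, and let $s\ge0$ and $0\le q\le L$. Then there are $\beta\ge0$ and a continuous affine function $G$, nonnegative on $\mathbf Q$, such that*

$$\|x_s-y\|^2-\|x_{s+q}-y\|^2=G(\mathbf Ay)+\beta\qquad(y\in\mathcal H),$$

*$\|\nabla G\|^2\le C\beta$ and $\|x_s-x_{s+q}\|^2\le C\beta$. If $q=L$, then also $\rho(x_s)\le C\beta$.*

*Proof.* Consider one evaluation $u^+=U_{k,\lambda}u$, and put $a=P_{Q_k}A_ku$ and $v=A_ku-a$. Then

$$\|u-y\|^2-\|u^+-y\|^2=g(A_ky)+\beta',$$

where $g=2\lambda\langle v,a-\cdot\,\rangle$ is nonnegative on $Q_k$ and

$$\beta'=2\lambda\|v\|^2-\lambda^2\|A_k^*v\|^2\ge\varepsilon\lambda\|v\|^2.$$

Hence $\|v\|$, $\|\nabla g\|$ and $\|u^+-u\|$ are at most $2\sqrt{\beta'}/\varepsilon$.

For a convex combination, $\sum\omega_j\|w_j-y\|^2-\|\sum\omega_jw_j-y\|^2$ is nonnegative and independent of $y$. So the identity holds with $G=\sum\omega g$ and some $\beta\ge\sum\omega\beta'$. These sums run over all evaluations in the $q$ iterations, and $\omega$ is the weight of the string concerned. Since $\sum\omega\le L^2$, the Cauchy–Schwarz inequality bounds $\|\nabla G\|$ and $\|x_n-x_s\|$, $s\le n\le s+q$, by $2L\sqrt\beta/\varepsilon$.

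If $q=L$, each index $k$ occurs in a string of weight at least $\varepsilon$, along which every $\beta'$ is at most $\beta/\varepsilon$. At the point $u$ where $k$ is used, both $\|u-x_s\|$ and $\operatorname{dist}(A_ku,Q_k)$ are therefore at most a constant times $\sqrt\beta$. As $\|A_k\|^2\le2/\varepsilon$, the last assertion follows. □

Thus, if $\Omega\neq\emptyset$, the sequence is Fejér monotone: $\|x_n-x^\star\|$ is nonincreasing for each $x^\star\in\Omega$. Moreover $\rho(x_n)\to0$, so any strong limit lies in $\Omega$.

In the rest of this section $Q,z,S,\mathcal F$ are as in Definition 1.1.

**Lemma 2.3.** *Let $z$ be a ladder point, let $t_1<\dots<t_n$ be real, and let $\eta,c\in(0,1)$. Then there are $p_j\in S$ and $f_i\in\mathcal F$ such that*

$$\|p_j-z\|\le c,\qquad f_i(z)\le\eta,\qquad|f_i(p_j)-(t_j-t_i)|\le\eta\quad(i\le j).$$

*Proof.* Let $N$ be large. In a sufficiently long ladder, keep the terms with indices $1+\lfloor N(t_i-t_1)\rfloor$. Replace each point $p$ by $z+c(p-z)$ and each function $f$ by $f/(cN)$. The resulting errors are at most $(2+1/c)/N$. □

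We shall often consider objects depending on a suppressed index $\ell\in\mathbb N$. Limits and the symbols $O$ and $o$ then refer to a fixed free ultrafilter, and assertions need only hold for a set of indices in that ultrafilter. Every bounded real sequence has a limit. If an $o(1)$ estimate holds for every $\ell$-dependent choice of a parameter from a finite set, then it holds uniformly, because the worst choice is allowed.

**Lemma 2.4.** *Let $f_1,\dots,f_n\in\mathcal F$ and $p_1,\dots,p_n\in S$ depend on $\ell$. Suppose that $f_a(z)\to0$ for each $a$, and that the matrix $(f_a(p_b))$ tends to an invertible matrix. Then there is a ladder of length $n$ at $z$.*

*Proof.* Put $F=(f_1,\dots,f_n)$. Let $Y$ be the set of finite limits of $F(p)$, where $p\in S$ may depend on $\ell$. It is a convex subset of $\mathbb R_+^n$ that contains $0$ and a basis. So the cone $\Gamma=\overline{\mathbb R_+Y}$ contains no line and has an interior point $b^\circ$.

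We construct boundary points $b_1,\dots,b_n$ of $\Gamma$ and linear functionals $a_1,\dots,a_n$, nonnegative on $\Gamma$, with

$$a_i(b_j)=j-i\quad(i\le j),\qquad a_i(b^\circ)=n+1-i.$$

Start with $b_1=0$. Given $b_j$, take a nonzero functional $a_j$ supporting $\Gamma$ at $b_j$, and normalize its value at $b^\circ$. Suppose $j<n$. The point $b=b_j+(b^\circ-b_j)/(n+1-j)$ is interior, and $a_i(b)=j+1-i$ for $i\le j$. There is a line through $b$ on which $a_1,\dots,a_j$ are constant. This line leaves $\Gamma$, so it contains a boundary point $b_{j+1}$.

Now move each $b_j$ slightly into $\mathbb R_+Y$, and add to each $a_i$ a small positive multiple of the sum of the coordinates. Then multiply all $b_j$, and divide all $a_i$, by one small positive number. We obtain $b_j\in Y$, $a_i>0$ on $Y\setminus\{0\}$, and $|a_i(b_j)-(j-i)|\le1/2$ for $i\le j$.

We claim that $\inf_Sa_i\circ F\to0$. Since $F(z)\to0$, failure would give a constant $c>0$ and points $p\in S$ with $a_i(F(p))\le-c$. With $N=\max\{1,\|F(p)\|\}$, the limit of $F(z+(p-z)/N)$ would be a nonzero point of $Y$ at which $a_i\le0$. This is impossible.

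Choose $p_j'\in S$ with $F(p_j')\to b_j$. For a suitable $\ell$, these points and the functions $a_i\circ F-\inf_Sa_i\circ F$ form a ladder. □

The next lemma is the main step. Its conclusion is an inequality of the kind used by Sakai [19] for subspaces. The proof shows that a certain limit curve has finite length, as steepest descent curves do in finite dimensions [17].

**Lemma 2.5.** *If $z$ is not a ladder point, there is $K_0=K_0(Q,z)$ with the following property. Let $x_0,\dots,x_T$ lie in any Hilbert space, and let $p_0,\dots,p_T\in S$, $g_0,\dots,g_{T-1}\in\mathcal F$ and $e_0,\dots,e_{T-1}\ge0$. Suppose that, for $0\le k<u\le T$,*

$$\|x_k-x_{k+1}\|^2\le e_k,\qquad g_k(z)\le e_k,\qquad\Big|\|x_k-x_u\|^2-\|x_{k+1}-x_u\|^2-g_k(p_u)\Big|\le e_k.$$

*Then $\|x_0-x_T\|^2\le K_0\sum_ke_k$.*

*Proof.* For an integer interval $J=[s,t]$ put

$$d(J)=\|x_s-x_t\|,\qquad E(J)=\sum_{s\le k<t}e_k,\qquad g_J=\sum_{s\le k<t}g_k.$$

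Summing the last hypothesis gives

$$\Big|\|x_s-x_u\|^2-\|x_t-x_u\|^2-g_J(p_u)\Big|\le E(J)\qquad(u\ge t).\tag{4}$$

Applying (4) to $[s,v]$ with $u=t$, and using nonnegativity, we get

$$\|x_v-x_t\|^2\le d(J)^2+E(J)\qquad(v\in J).\tag{5}$$

In particular, $\{x_v:v\in J\}$ has diameter at most $3d(J)$ when $E(J)\le d(J)^2$.

Suppose the lemma is false. For each $\ell$ take a system with $\|x_0-x_T\|^2>\ell\sum e_k$. We may assume that all $e_k$ are positive.

**Step 1: a maximal frame.** A *frame of order $r$* consists of an interval $I$ with $d(I)>0$, indices $u_1,\dots,u_r\ge\max I$ and functions $f_1,\dots,f_r\in\mathcal F$, all depending on $\ell$, such that:

(F1) $E(I)=o(d(I)^2)$, and $g_I(p_{u_b})=O(d(I)^2)$ for each $b$;

(F2) $f_a(z)\to0$ for each $a$, and $\mathsf B=(f_a(p_{u_b}))$ tends to an invertible matrix;

(F3) for some constant $c$, all $a$ and all choices of $v,w\in I$, we have $f_a(p_v)=O(1)$ and

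$$|f_a(p_v)-f_a(p_w)|\le c\,\|x_v-x_w\|/d(I)+o(1).$$

The interval $[0,T]$ is a frame of order $0$. By Lemma 2.4 the orders of frames are bounded. Fix a frame of the largest order $r$, and rescale the $x_k,g_k,e_k$ so that $d(I)=1$. For $J\subset I$ put $M(J)=\sum_bg_J(p_{u_b})$. This function of intervals is nonnegative and additive, and $M(I)=O(1)$.

**Step 2: finite length.** We show that there is a constant $c_1$ such that

$$\lim d(J)\le c_1\lim M(J)\quad\text{for every choice of }J=[v,w]\subset I.\tag{6}$$

Assume $v<w$. For $J'\subset J$ put

$$\mu(J')=M(J')+g_{J'}(p_w)+E(J')/E(I).$$

This is additive, and $\mu(J)=O(1)$ by (4). Fix $\delta\in(0,1)$. We may assume $E(I)\le\delta$.

Divide $J$ from left to right into nondegenerate adjacent intervals $J_0,\dots,J_q$. End each one at the first index where $d^2\ge\delta\mu$ holds for it, or at $w$ if there is no such index. Write $d_i=d(J_i)$, $\mu_i=\mu(J_i)$ and $\mu_{q+1}=0$. The last step of $J_i$ has squared length at most $E(J_i)\le\delta\mu_i$. Therefore

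$$d_i^2\le4\delta\mu_i\quad(i\le q),\qquad d_i^2\ge\delta\mu_i\quad(i<q).$$

Let $w_i=\max J_{i+1}$ for $i<q$, and let $w_q=w$. By (4),

$$g_{J_i}(p_{w_i})\le9\delta(\mu_i+\mu_{i+1}).\tag{7}$$

We claim that, uniformly in $i$,

$$g_{J_i}(p_w)\le9\delta(\mu_i+\mu_{i+1})+c_1M(J_i)\,d(J)+o(1)\,\mu_i,\tag{8}$$

where $c_1$ depends only on the frame.

*Case 1: $i\ge q-1$ or $\mu_i\le\delta\mu_{i+1}$.* In the first situation $w_i=w$ and (7) applies. In the second, $g_{J_i}(p_w)\le\mu_i\le\delta\mu_{i+1}$.

*Case 2: $i\le q-2$ and $\mu_{i+1}<\mu_i/\delta$.* Put $f=g_{J_i}/\mu_i$ and $I'=J_{i+1}$, and let $u$ be either $w$ or $w_i$. Consider the interval $I'$ with the indices $u_1,\dots,u_r,u$ and the functions $f_1,\dots,f_r,f$.

Condition (F1) holds because $\mu(I')\le d(I')^2/\delta$ and $g_{I'}(p_{w_i})\le d(I')^2+E(I')$. The old functions satisfy (F3) on $I'$ because $d(I')\le3$. For the new one, (7) gives $f(p_{w_i})\le18$. Also $d_id_{i+1}\le4\mu_i$, so (4) gives

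$$|f(p_j)-f(p_k)|\le\frac{2d_i\|x_j-x_k\|+2E(J_i)}{\mu_i}\le\frac{8\|x_j-x_k\|}{d(I')}+2E(I)\qquad(j,k\in I').$$

Hence $f$ satisfies (F3) too. Finally $f(z)\le E(I)\to0$, and the enlarged matrix is bounded, since $f(p_{u_b})\le1$ and $f(p_w)\le1$.

By the maximality of $r$, the limit of the enlarged matrix is singular. Put $F=(f_a)_a$ and $\varphi=(f(p_{u_b}))_b$. The Schur complement formula yields

$$f(p_u)=\varphi^{\mathsf T}\mathsf B^{-1}F(p_u)+o(1)\qquad(u=w,\ w_i),$$

where the first term is absent if $r=0$. Now $\|\varphi\|_1=M(J_i)/\mu_i\le1$, and $\|x_w-x_{w_i}\|\le d(J)+o(1)$ by (5). Subtracting the two formulas and using (F3) on $I$, we obtain

$$f(p_w)-f(p_{w_i})\le c_1\frac{M(J_i)}{\mu_i}\,d(J)+o(1).$$

Here $c_1$ depends only on $c$ and $\lim\mathsf B^{-1}$. Together with (7), this proves (8).

Summing (8) and using (4) gives

$$d(J)^2\le18\delta\mu(J)+c_1M(J)\,d(J)+o(1).$$

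Take limits and then let $\delta\to0$. This proves (6).

**Step 3: a ladder.** Write $I=[s,t]$. For $\tau\in[0,1]$, let $v(\tau)$ be the largest $v\in I$ with $M([s,v])\le\tau M(I)$. Define a pseudometric by

$$D(\tau,\tau')=\lim\|x_{v(\tau)}-x_{v(\tau')}\|.$$

If $v(\tau)<v(\tau')$, then $M([v(\tau)+1,v(\tau')])\le(\tau'-\tau)M(I)$. Single steps in $I$ have length $o(1)$. So (6) gives $D(\tau,\tau')\le\Lambda|\tau-\tau'|$ for some $\Lambda$, which we take as small as possible. Applying (6) to $[s,v(0)]$ gives $D(0,1)=1$, so $\Lambda\ge1$.

Given $n$, the minimality of $\Lambda$ provides equally spaced points $\tau_0<\dots<\tau_n$, with spacing $h$, such that $D(\tau_0,\tau_n)\ge\Lambda h(n-\frac1{4n})$. The triangle inequality gives

$$j-i-\frac1{4n}\le\frac{D(\tau_i,\tau_j)}{\Lambda h}\le j-i\qquad(i\le j).$$

Put $v_i=v(\tau_i)$ and $\tilde f_i=g_{[v_{i-1},v_i]}/(2\Lambda^2h^2)$. Then $\tilde f_i(z)\to0$. By (4), for $1\le i\le j\le n$ the number $\lim\tilde f_i(p_{v_j})$ is within $1/4$ of

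$$\tfrac12\big((j-i+1)^2-(j-i)^2\big)=j-i+\tfrac12.$$

For a suitable $\ell$ we have a ladder of length $n$. Since $n$ is arbitrary, $z$ is a ladder point, a contradiction. □

To handle products, we use a property stronger than the absence of long ladders.

**Definition 2.6.** A *staircase of length $n$ at $z$* consists of $p_1,\dots,p_n\in S$ and $f_1,\dots,f_n\in\mathcal F$, depending on $\ell$, such that $f_i(z)\to0$, $f_i(p_i)\to0$ and $0<\lim f_i(p_j)<\infty$ for $i<j$. The set $Q$ is *tame at $z$* if the lengths of its staircases at $z$ are bounded.

The graph argument in the next proof goes back to Erdős and Rado [11].

**Lemma 2.7.** *If $Q_1$ is tame at $z_1$ and $z_2$ is not a ladder point of $Q_2$, then $z=(z_1,z_2)$ is not a ladder point of $Q_1\times Q_2$.*

*Proof.* Suppose it is. Apply Lemma 2.3 to the first $\ell$ terms of an enumeration of $\mathbb Q$, with tolerance tending to zero. This gives points $p_t=(p_t^1,p_t^2)$ and functions $f_t$, $t\in\mathbb Q$, with $f_t(z)\to0$ and $f_s(p_t)\to t-s$ for $s\le t$.

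Let $S_1,S_2$ be the sets of Definition 1.1 for the two factors. The function $f_t(y)+f_t(z)=2f_t((y+z)/2)$ is nonnegative on $S_1\times S_2$. It therefore equals $f_t^1(y_1)+f_t^2(y_2)$, where $f_t^a$ is continuous, affine and nonnegative on $S_a$. Then $f_t^a(z_a)\to0$. For $s\le t$, the numbers $\sigma_a(s,t)=\lim f_s^a(p_t^a)$ are nonnegative and $\sigma_1(s,t)+\sigma_2(s,t)=t-s$.

Join rationals $s<t$ by an edge when $\sigma_1(s,t)>0$. A finite clique gives a staircase in $Q_1$, so cliques have bounded size. Among the cliques whose set $X$ of common neighbours is dense in some interval, choose a largest one. The empty clique qualifies. For each $t\in X$, the neighbours of $t$ in $X$ then form a nowhere dense set.

Take an arithmetic progression of length $n$ and step $h$ inside that interval. We can successively choose pairwise nonadjacent $t_1<\dots<t_n$ in $X$, each within $h/4$ of the corresponding term. Then $\sigma_2(t_i,t_j)=t_j-t_i$. So the functions $f_{t_i}^2/h$ and the points $p_{t_j}^2$ form a ladder at $z_2$ for a suitable $\ell$. As $n$ is arbitrary, this is a contradiction. □

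**Lemma 2.8.** *The set $Q$ is tame at $z$ in each of the following cases.*

*(a) There is $c\in(0,1]$ such that $z-c(p-z)\in Q$ for all $p\in S$.*

*(b) The affine hull of $Q$ has dimension at most two.*

*(c) $Q=\{y:\varphi_a(y)\le0,\ a=1,\dots,N\}$, where each $\varphi_a$ is either a continuous convex polynomial or of the form $\|Ty-b\|_{L^p}^p-\gamma$, with $T$ a bounded linear operator into an $L^p$ space and $1<p<\infty$.*

*In particular, polyhedral sets are tame at each of their points.*

*Proof.* We may assume $z=0$.

(a) For $f\in\mathcal F$ and $p\in S$ we have $0\le f(-cp)=(1+c)f(0)-cf(p)$. So there is no staircase of length $2$.

(b) Suppose there is a staircase of length $18$, and put $a_i=f_i-f_i(0)$. The vectors $p_2,\dots,p_{18}$ are nonzero and lie in a plane. Five of them lie in one quadrant, and three of these have monotone polar angles. So there are fixed indices $1<i<j<k$ with $p_j=\alpha p_i+\beta p_k$, where $\alpha,\beta\ge0$ depend on $\ell$.

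Applying $a_1$ shows that $\alpha$ and $\beta$ are bounded. Applying $a_j$, and using $a_j(p_i)\ge-f_j(0)$, gives $\beta\to0$. Applying $a_i$ then gives $a_i(p_j)\to0$, a contradiction.

(c) Put $D_a(y)=\varphi_a(y)-\varphi_a(0)-\langle\nabla\varphi_a(0),y\rangle$. There are $c,\kappa>0$ such that

$$D_a(ty)\le c|t|^{1+\kappa}D_a(y)\qquad\text{for all }y\text{ and }|t|\le1.\tag{9}$$

Indeed, for a polynomial, $t\mapsto D_a(ty)$ has bounded degree, is divisible by $t^2$, and has maximum modulus $D_a(y)$ on $[0,1]$. Equivalence of norms in finite dimensions gives (9) with $\kappa=1$. In the $L^p$ case, the first-order Taylor remainder of $|\cdot|^p$ at $s$ with increment $u$ is comparable to $u^2(|s|+|u|)^{p-2}$, with constants depending on $p$. This gives (9) with $1+\kappa=\min\{p,2\}$.

The function $\psi_a=D_a-\varphi_a$ is affine, and $\psi_a\ge D_a\ge0$ on $Q$. Fix $\alpha\in(0,\frac12]$ with $c(2\alpha)^\kappa\le\frac12$. Suppose $y,y'\in S$ and $\Lambda\ge1$ satisfy $\psi_a(y')\le\Lambda\psi_a(y)$ for all $a$. Put $\beta=\alpha/(3\Lambda)$ and $w=\alpha y-\beta y'$. By convexity and (9),

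$$D_a(w)\le\tfrac12D_a(2\alpha y)+\tfrac12D_a(-2\beta y')\le\tfrac\alpha2\psi_a(y)+\tfrac\beta2\psi_a(y')\le\alpha\psi_a(y)-\beta\psi_a(y')\le\psi_a(w).$$

Thus $w\in S$. Evaluating $f\in\mathcal F$ at $w$ gives

$$f(y')\le\frac{3\Lambda}{\alpha}\big(f(y)+f(0)\big).\tag{10}$$

Suppose there is a staircase of length $n>2^N$. Let $Z_j$ be the set of $a$ for which $\sum_{k\ge j}\psi_a(p_k)=O(\psi_a(p_j))$. Choose $i<j$ with $Z_i=Z_j$. For $a$ in this set, $\psi_a(p_j)=O(\psi_a(p_i))$. For all other $a$, we have $\psi_a(p_j)\le\theta\sum_{k\ge j}\psi_a(p_k)$, where $0\le\theta\le1$ and $\theta\to0$. Hence (10) applies, with a constant $\Lambda$, to

$$y'=p_j,\qquad y=\frac1n\Big(p_i+\theta\sum_{k\ge j}p_k\Big)\in S.$$

Since $f_i(y)\to0$, we get $f_i(p_j)\to0$, a contradiction.

Finally, the squared distance to a closed affine subspace is a convex quadratic polynomial. So (c) includes polyhedral sets. □

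## 3. The Results

We first state the criterion at a single point.

**Theorem 3.1.** *Let $Q_1,\dots,Q_m$ be nonempty closed convex subsets of real Hilbert spaces, let $z\in Q:=Q_1\times\dots\times Q_m$, and fix a scheme. Consider all problems (3), on arbitrary real Hilbert spaces $\mathcal H$, in which $Q_0$ is polyhedral, the operators are admissible, and there is $x^\star\in\Omega$ with $(A_1x^\star,\dots,A_mx^\star)=z$. The following are equivalent.*

*(a) $z$ is not a ladder point of $Q$.*

*(b) For every such problem and every $x_0\in\mathcal H$, there is $K$ such that*

$$\|x_s-x_t\|^2\le K\big(\|x_s-x^\star\|^2-\|x_t-x^\star\|^2\big)\qquad(0\le s\le t).\tag{11}$$

*(c) For every such problem and every $x_0\in\mathcal H$, the sequence $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* **(a) ⇒ (b).** By Lemmas 2.7 and 2.8, $\mathbf z=\mathbf Ax^\star$ is not a ladder point of $\mathbf Q$. Put $\pi(y)=P_{\mathbf Q}\mathbf Ay$ and $R=\max\{1,\|\mathbf A\|\,\|x_0-x^\star\|\}$. Then $\|\pi(x_n)-\mathbf z\|\le R$ for all $n$.

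Fix $s\le t$, and let $y_k=x_{s+kL}$ for $0\le k\le T=\lfloor(t-s)/L\rfloor$. For $k<T$, Lemma 2.2 gives

$$\Delta_k(y):=\|y_k-y\|^2-\|y_{k+1}-y\|^2=G_k(\mathbf Ay)+\beta_k.$$

Put $\delta_k=\Delta_k(x^\star)=G_k(\mathbf z)+\beta_k$. The bounds on $\nabla G_k$ and $\rho(y_k)$ imply

$$|\Delta_k(y)-G_k(\pi(y))|\le(1+C)\delta_k\qquad\text{whenever }\rho(y)\le\rho(y_k).\tag{12}$$

We pass to times of smallest residual, a device also used in [19]. Let $0=k_0<\dots<k_N$ be the indices $k\le T$ with $\rho(y_k)=\min_{i\le k}\rho(y_i)$, and put $k_{N+1}=T$. Then (12) applies to $y=y_{k_j}$ for every $k<k_{j+1}$. Write $\sum_{(j)}$ for summation over $k_j\le k<k_{j+1}$. Since $G_k\ge0$ on $\mathbf Q$,

$$\|y_{k_{j+1}}-y_{k_j}\|^2=-\sum\nolimits_{(j)}\Delta_k(y_{k_j})\le(1+C)\sum\nolimits_{(j)}\delta_k\qquad(0\le j\le N).\tag{13}$$

Define

$$p_j=\mathbf z+\frac{\pi(y_{k_j})-\mathbf z}{R},\qquad g_j=R\sum\nolimits_{(j)}G_k,\qquad e_j=(1+C+R)\sum\nolimits_{(j)}\delta_k.$$

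We have $RG_k(p_j)=G_k(\pi(y_{k_j}))+(R-1)G_k(\mathbf z)$. So (12) and (13) verify the hypotheses of Lemma 2.5 for the points $y_{k_0},\dots,y_{k_N}$. Hence

$$\|x_s-y_{k_N}\|^2\le K_0(1+C+R)\sum_k\delta_k.$$

The distance from $y_{k_N}$ to $y_T$ is bounded by (13), and that from $y_T$ to $x_t$ by Lemma 2.2. The triangle inequality gives (11), with $K$ depending only on $\mathbf Q,\mathbf z,\varepsilon,L,m$ and $R$.

**(b) ⇒ (c).** The numbers $\|x_n-x^\star\|$ converge, so $\{x_n\}$ is a Cauchy sequence. Its limit lies in $\Omega$ because $\rho(x_n)\to0$.

**(c) ⇒ (a).** Suppose that (c) holds and that $z$ is a ladder point. We use ladders to make the iterates follow a chain of quarter circles. The idea of such a chain comes from Baillon [1] and Hundal [13].

**Step 1: the space.** Let $(e_s)_{s\ge1}$ be the standard basis of $\ell^2$, and put $n_s=2^{s+8}$ and $h_s=\pi/(2n_s)$. Enumerate the pairs $(s,j)$, $s\ge1$, $0\le j<n_s$, lexicographically as $\nu=0,1,\dots$. Let $N_s$ be the set of $\nu$ with first entry $s$. For $\nu=(s,j)$ put $\theta_\nu=jh_s$, $t_\nu=\tan\theta_\nu$ and

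$$u_\nu=\cos\theta_\nu\,e_s+\sin\theta_\nu\,e_{s+1},\qquad u_\nu'=-\sin\theta_\nu\,e_s+\cos\theta_\nu\,e_{s+1}.$$

Then $u_{\nu+1}=\cos h_s\,u_\nu+\sin h_s\,u_\nu'$ for every $\nu\in N_s$.

Let $\gamma_\nu=2^{-\nu-6}$ and $X_\nu=(u_\nu,\gamma_\nu e_{\nu+1})$. Let $\mathcal H_0$ be the closed span of the $X_\nu$ in $\ell^2\oplus\ell^2$. For $W=(w,w')\in\mathcal H_0$ define

$$b_\nu(W)=\gamma_\nu^{-1}\cos\theta_\nu\,\langle w',e_{\nu+1}\rangle,\qquad B_s=\sum_{\nu\in N_s}b_\nu.$$

Thus $\|b_\nu\|\le1/\gamma_\nu$, $b_\nu(X_\nu)=\cos\theta_\nu$, and $b_\nu(X_\mu)=0$ for $\mu\ne\nu$.

For finitely supported $v\in\ell^2$ we have

$$\langle v,w\rangle=\sum_\mu\langle v,u_\mu\rangle\, b_\mu(W)/\cos\theta_\mu,$$

since the sum is finite and both sides agree on every $X_\mu$. It follows that the $b_\mu$ separate the points of $\mathcal H_0$. It also follows that, if $\nu\in N_s$ and $b_\mu(W)=0$ for $\mu<\nu$, then

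$$\langle u_\nu',w\rangle=\cos\theta_\nu\Big(\sum_{\mu\in N_s,\ \mu\ge\nu}(t_\mu-t_\nu)b_\mu(W)+B_{s+1}(W)\Big).\tag{14}$$

**Step 2: the constraints.** Take $\eta_s>0$ with $\eta_s(1+4\sum_{\mu\in N_s}\gamma_\mu^{-1})\le h_s/4$. For $s=1,2,\dots$ in turn, use Lemma 2.3 to choose $p_\nu\in S$ and $f_\nu\in\mathcal F$, $\nu\in N_s$, with

$$f_\nu(z)\le\eta_s,\qquad|f_\nu(p_\mu)-(t_\mu-t_\nu)|\le\eta_s\qquad(\nu\le\mu\text{ in }N_s).$$

The points can be taken as close to $z$ as we wish after the earlier functions are fixed. So we can also arrange that

$$\sum_\mu\frac{\|p_\mu-z\|}{\gamma_\mu}\le\frac\varepsilon2,\qquad2\|\nabla f_\nu\|\sum_{\mu>\max N_s}\frac{\|p_\mu-z\|}{\gamma_\mu}\le\frac{h_s}4\quad(\nu\in N_s).$$

Next choose $\omega_s>0$ decreasing so fast that

$$\sum_s\omega_s\|B_s\|\le\frac\varepsilon4,\qquad2\sum_{s'>s+1}\omega_{s'}\|B_{s'}\|\le\frac{\omega_{s+1}h_s}2\quad(s\ge1).$$

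Put $\zeta_0=\sum_{s\text{ even}}\omega_sB_s$ and $\zeta_1=\sum_{s\text{ odd}}\omega_sB_s$.

Let $\mathcal H=\mathcal H_0\oplus\mathbb R$, $\Xi=1+2\|z\|/\varepsilon$ and $x^\star=(0,\Xi)$. For parameters $0\le\sigma_\mu\le\varepsilon\gamma_\mu^2$ and $x=(W,\xi)$, define

$$(A_1x,\dots,A_mx)=\frac\xi\Xi\,z+\sum_\mu b_\mu(W)(p_\mu-z),$$

$$Vx=\big(\varepsilon\xi/4,\ \sigma_0b_0(W),\ \sigma_1b_1(W),\dots\big)\in\ell^2,$$

$$A_0x=(Vx,\zeta_0(W),\zeta_1(W)),\qquad Q_0=\{Vx^\star\}\times[0,\infty)^2.$$

Every $A_k$ has norm at most $\varepsilon$, so the operators are admissible. The point $x^\star$ is a solution of the kind required in the theorem.

*Problem $\nu$* will mean this problem with $\sigma_\mu>0$ for $\mu<\nu$ and $\sigma_\mu=0$ otherwise. Its solution set is $x^\star+\Omega_\nu$, where $\Omega_\nu\subset\mathcal H_0$ does not depend on the values of the positive parameters. Both $0$ and $X_\nu$ lie in $\Omega_\nu$. We claim that

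$$\langle u_\nu',w\rangle\ge-h_s\qquad\text{if }\nu\in N_s,\ W=(w,w')\in\Omega_\nu\text{ and }\|W\|\le2.\tag{15}$$

Indeed, $b_\mu(W)=0$ for $\mu<\nu$, and the point $z+\sum b_\mu(W)(p_\mu-z)$ lies in $S$. Hence

$$0\le f_\nu(z)+\sum_{\mu\ge\nu}b_\mu(W)\big(f_\nu(p_\mu)-f_\nu(z)\big)\le\sum_{\mu\in N_s,\ \mu\ge\nu}(t_\mu-t_\nu)b_\mu(W)+\frac{h_s}2.$$

Moreover $B_{s'}(W)=0$ for $s'<s$. So the inequality $\zeta_i(W)\ge0$, with $i$ of the same parity as $s+1$, gives $B_{s+1}(W)\ge-h_s/2$. Now (14) proves (15).

**Step 3: the parameters.** We always start at $x_0=x^\star+X_0$. Suppose that $\sigma_0,\dots,\sigma_{\nu-1}$ have been chosen. By (c), the iterates for problem $\nu$ converge to some $x^\star+W_\nu$ with $W_\nu=(w_\nu,w_\nu')\in\Omega_\nu$. Fejér monotonicity gives $\|W_\nu\|\le\|X_0\|\le2$ and $W_0=X_0$.

Each fixed iterate depends continuously on $V$ in the operator norm. We can therefore choose $\sigma_\nu>0$ so small that some iterate for problem $\nu+1$ is within $\gamma_{\nu+1}$ of $x^\star+W_\nu$. Since $X_{\nu+1}\in\Omega_{\nu+1}$, Fejér monotonicity gives

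$$\|W_{\nu+1}-X_{\nu+1}\|\le\|W_\nu-X_{\nu+1}\|+\gamma_{\nu+1}.$$

Put $\phi_\nu=\|W_\nu-(u_\nu,0)\|$. For $\nu\in N_s$, (15) yields

$$\|W_\nu-(u_{\nu+1},0)\|^2-\phi_\nu^2=2(1-\cos h_s)\langle u_\nu,w_\nu\rangle-2\sin h_s\,\langle u_\nu',w_\nu\rangle\le4h_s^2.$$

Consequently $\phi_{\nu+1}\le(\phi_\nu^2+4h_s^2)^{1/2}+3\gamma_{\nu+1}$. As $\phi_0=\gamma_0$, induction gives

$$\phi_\nu\le\Big(4\sum_sn_sh_s^2\Big)^{1/2}+3\sum_\mu\gamma_\mu=\frac\pi{16}+\frac3{32}<\frac12.$$

Thus $\|W_\nu\|>1/2$. By Fejér monotonicity, every iterate for problem $\nu$ has distance greater than $1/2$ from $x^\star$.

Finally, use all the positive parameters $\sigma_\mu$. The resulting $V$ is the norm limit of its truncations, so $\|x_n-x^\star\|\ge1/2$ for every $n$. But $x^\star$ is now the only solution, because the $b_\mu$ separate points. This contradicts (c). □

Letting $z$ range over the product, we obtain the characterization announced in the introduction.

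**Theorem 3.2.** *For nonempty closed convex subsets $Q_1,\dots,Q_m$ of real Hilbert spaces, the following are equivalent.*

*(a) $Q_1\times\dots\times Q_m$ has no ladder point.*

*(b) Every scheme converges strongly, from every starting point, for every consistent problem (3) with polyhedral $Q_0$ and admissible operators.*

*(c) At least one scheme has this property.*

The criterion can also be stated entirely within the form (1).

**Corollary 3.3.** *Let $Q\subset\mathcal K$ be nonempty, closed and convex, and let $m\ge1$ and $p\ge2$. Fix a scheme for the GMSSFP*

$$x\in C_1\cap\dots\cap C_p,\qquad A_1x,\dots,A_mx\in Q,$$

*whose steps for the sets $C_i$ are at most $2-\varepsilon$. It converges strongly for all starting points and all consistent problems with polyhedral $C_i$ and admissible $A_k$ if and only if $Q^m$ has no ladder point.*

*Proof.* Polyhedral factors create no ladder points, by Lemmas 2.7 and 2.8. So sufficiency follows from Theorem 3.2.

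For necessity, carry out the preceding construction for $Q^m$ in the space $\mathcal H\oplus\ell^2$. Replace the constraint $A_0x\in Q_0$ by

$$C_1=\{((W,\xi),0):\zeta_0(W)\ge0,\ \zeta_1(W)\ge0\},\qquad C_2=\{(x,V(x-x^\star)):x\in\mathcal H\}.$$

Let the other $C_i$ be the whole space, and let the $A_k$ vanish on the new summand. The solution sets are unchanged, and $P_{C_2}$ depends continuously on $V$. So Step 3 applies as before. □

**Corollary 3.4.** *Suppose that (3) has a solution $x^\star$ such that each $Q_k$ satisfies one of (a), (b), (c) of Lemma 2.8 at $z=A_kx^\star$. Then every scheme with admissible operators satisfies (11) and converges strongly to a solution.*

*Proof.* A one-point set has no ladder point. Add the factors one at a time by Lemma 2.7, and apply Theorem 3.1. □

Case (a) contains the results on quasi-periodic products for subspaces and for sets quasi-symmetric about a common point [5, 19]. Cases (b) and (c) require no symmetry, interior point or error bound. For a consistent GMSSFP with such sets, the iteration $x_{n+1}=y_n$ of (2) converges strongly under conditions (i) and (iii) of [16, Theorem 3.1]. The viscosity step is then needed only to select a particular solution.

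**Corollary 3.5.** *Let $Q_1$ be one of the following closed convex sets:*

*(a) a set with a point $z$ such that the normals to $Q_1$ at $z$, regarded as functions on $Q_1-z$, span an infinite-dimensional space;*

*(b) a cone such that $Q_1\cap(-Q_1)$ has infinite codimension in $\operatorname{span}Q_1$;*

*(c) the exponential cone $\overline{\{(a,b,c)\in\mathbb R^3:a>0,\ c\ge ae^{-b/a}\}}$.*

*Then, for every scheme with $m=1$, there are a consistent problem (3), with polyhedral $Q_0$ and admissible operators, and a starting point for which the iterates do not converge strongly.*

*Proof.* By Theorem 3.1 it suffices to find a ladder point.

(a) Choose normals $v_1,\dots,v_n$ that are linearly independent as functions on $Q_1-z$, and hence on $S-z$. The functions $f_a=\langle v_a,z-\cdot\,\rangle$ belong to $\mathcal F$ and vanish at $z$. There are $p_1,\dots,p_n\in S$ for which $(f_a(p_b))$ is invertible. Lemma 2.4 gives a ladder of length $n$.

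(b) The common kernel of the normals at $0$ is $Q_1\cap(-Q_1)$. So (a) applies with $z=0$.

(c) Given $n$, take $\kappa>0$ so small that the points $p_j=\kappa(1,j,e^{-j})$, $1\le j\le n$, have norm at most one. Put

$$f_i(a,b,c)=\kappa^{-1}\big(e^ic+b-(i+1)a\big).$$

The inequality $e^u\ge1+u$ shows that $f_i\ge0$ on the cone. Also $f_i(p_j)=j-i+e^{i-j}-1$. This is a ladder of length $n$ at $0$. □

Part (b) covers every infinite-dimensional pointed closed convex cone. Part (a) also covers the box $\{u\in L^2(0,1):0\le u\le1\}$ at $0$ and the unit ball of $\ell^1$, as a subset of $\ell^2$, at $e_1$. Part (c) shows that dimension two in Corollary 3.4 cannot be replaced by three.

Lemma 2.7 requires one factor to be tame. We do not know whether a product of two arbitrary sets without ladder points can have a ladder point.
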